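# Short Proofs of the Reductions Between Stochastic Satisfiability and Finite-Horizon POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salmon and Poupart gave reductions in both directions between stochastic satisfiability (SSAT) and flat finite-horizon partially observable Markov decision processes (POMDPs). We reprove their equivalence within the same size bounds. For a POMDP with rational data and unary horizon, three families of constraints over finite-domain variables suffice in place of seven. Every policy keeps its value, up to an explicit rescaling of the kind that the original reduction also needs. The proof fixes the randomness of the environment and observes that exactly one guessed trajectory is consistent with it. The same observation verifies the original encoding in a few lines. In the other direction, one product formula shows that an alternating Boolean SSAT problem with $m$ clauses is a POMDP with $m+2$ states, with values preserved exactly when the last action is optimal.

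## 1 INTRODUCTION

A partially observable Markov decision process (POMDP) describes an agent that collects rewards while seeing only noisy signals of its state. In stochastic satisfiability (SSAT), a player and a random opponent take turns assigning variables, and the player tries to make a formula true. The decision problems for SSAT and for flat POMDPs with polynomially bounded horizon are both PSPACE-complete [5, 6].

Salmon and Poupart [7] proved a finer statement than completeness provides. Their two explicit reductions have small size and match the value of every policy, not only the optimal one. The harder direction is from POMDPs to SSAT. There, a sum of rewards must become the probability of a single event, and correlated observations must be produced from independent variables. Their encoding uses a stopping process together with constraints that pad out a stopped run. Lee and Jiang [2] verify its multi-agent extension by induction on the horizon, expanding the satisfying probability over stopping patterns, observations and states.

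We show that neither the stopping process nor this expansion is needed. The paper contains:

1. a reduction from alternating Boolean SSAT to POMDPs that is verified by one product formula (Theorem 1);
2. a reduction from POMDPs to finite-domain SSAT in which one random variable carries all rewards, and which preserves values up to an explicit positive affine map (Theorem 2);
3. a short verification of the original POMDP encoding of [7], including its scale factor (Theorem 3).

The main simplification lies in items 2 and 3. The earlier argument for item 1 was already short, and we keep its idea while making the calculation exact. No proof relies on an outside result.

## 2 BACKGROUND

All numerical data are rational.

### 2.1 SAT

Variables have finite domains, as in [7], and Boolean variables have domain $\{0,1\}$. A literal has the form $x\equiv v$ or $x\not\equiv v$ for a value $v$. A clause is a disjunction of literals, and a formula in conjunctive normal form (CNF) is a conjunction of clauses. The empty clause is false under every assignment.

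### 2.2 Stochastic Satisfiability (SSAT)

An SSAT problem is a CNF formula $F$ with a prefix that orders its variables and marks each as existential ($\exists$) or randomized (Я). The randomized variables are independent and have given distributions. A *policy tree* $\phi$ sets each existential variable as a function of the randomized variables that precede it. We write $\Pr(\phi)$ for the probability that $F$ is then true.

### 2.3 Partially Observable Markov Decision Processes (POMDPs)

A flat POMDP $(\mathcal S,\mathcal A,\mathcal O,T,\Omega,R,b_0,h)$ has explicitly listed states, actions and observations. Its transition, observation and reward tables may depend on time. The horizon $h$ is given in unary. Throughout, $n=h-1$ and the time steps are $0,\dots,n$.

A policy $\pi$ is a sequence of maps $\pi_t:\mathcal O^t\to\mathcal A$. A run starts at $s_0\sim b_0$ and takes the actions $a_t=\pi_t(o_1,\dots,o_t)$. For $t<n$ it draws

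$$s_{t+1}\sim T_t(\cdot\mid s_t,a_t),\qquad o_{t+1}\sim\Omega_t(\cdot\mid s_{t+1},a_t).$$

The value of $\pi$ is $V^\pi=\mathbb E\sum_{t=0}^nR_t(s_t,a_t)$. We write $V_r^\pi$ for the value when $R$ is replaced by another reward function $r$.

## 3 RELATED WORK

The closest work is [7], and our constructions are reduced versions of the ones given there. From it we take the clause states, the reference state and the final bet of Section 4.1. We also take the uniform state and observation variables, the variable for each table row, the two dynamics constraints, and the normalization of rewards in Section 4.2. Lee and Jiang [2] extend the encoding of [7] to decentralized POMDPs and state its scale factor explicitly.

Several ingredients are older. Hiding a random clause in the state goes back to Papadimitriou and Tsitsiklis [6]. Majercik and Littman [3] encode contingent plans by alternating action and observation variables ahead of the remaining chance variables. Cooper [1] treats utilities as probabilities, and Toussaint and Storkey [8] express cumulative reward through a random time. Drawing all the randomness of a POMDP in advance, as a *scenario*, is the device of Ng and Jordan [4].

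What we add is the replacement of the stopping process by a single random triple, the use of scenarios to verify these encodings, and the treatment of the reference state as an empty clause.

## 4 ENCODING EACH PROBLEM INTO THE OTHER

Each construction is followed by its theorem. The proofs are collected in Appendix A.

### 4.1 SSAT ⇒ POMDP

Consider the Boolean problem

$$\exists x_0\ \text{Я}y_1\ \exists x_1\ \text{Я}y_2\cdots\exists x_{n-1}\ \text{Я}y_n\quad c_1\wedge\dots\wedge c_m,\tag{1}$$

where $y_t$ has distribution $p_t$. Any Boolean prefix can be made alternating by inserting unused variables, with the inserted randomized variables held constant.

Let $c_0$ be the empty clause. The POMDP secretly picks one of $c_0,\dots,c_m$ and stays there for as long as that clause is unsatisfied.

- **States and initial belief.** The states are $c_0,\dots,c_m$ and an absorbing state $sat$. The belief $b_0$ is uniform on $c_0,\dots,c_m$.

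- **Actions, observations and horizon.** We take $\mathcal A=\mathcal O=\{0,1\}$ and $h=n+1$. For $t<n$, the action $a_t$ assigns $x_t$ and the observation $o_{t+1}$ assigns $y_{t+1}$.

- **Dynamics.** For a clause $c$, put $g_t(c,a,o)=0$ if $x_t=a$ or $y_{t+1}=o$ makes a literal of $c$ true. Otherwise put $g_t(c,a,o)=p_{t+1}(o)$. Under action $a$, the process stays in $c$ with probability $q=\sum_o g_t(c,a,o)\le1$ and otherwise moves to $sat$. State $c$ emits $o$ with probability $g_t(c,a,o)/q$. When $q=0$, and in state $sat$, the observation is uniform. In every case,

$$T_t(c\mid c,a)\,\Omega_t(o\mid c,a)=g_t(c,a,o).\tag{2}$$

- **Rewards.** The last action $a_n=1$ is a bet that the formula is true. It pays $m+1$ in $c_0$ and $-(m+1)$ in each of $c_1,\dots,c_m$. All other rewards are zero.

For example, take $c_1=x_0\vee y_1$ and $c_2=\neg x_0\vee\neg y_1$ with $p_1(1)=1/4$. The choice $x_0=1$ satisfies the formula with probability $3/4$, and Table 1 recovers this value.

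| Observation | $c_0$ | $c_1$ | $c_2$ | Contribution of betting |
|---|---|---|---|---|
| $o_1=0$ | $1/4$ | $0$ | $0$ | $3/4$ |
| $o_1=1$ | $1/12$ | $0$ | $1/12$ | $0$ |

Table 1: Joint probabilities of the observation and the final clause state when $a_0=1$.

**Theorem 1.** *From the Boolean SSAT problem (1), the construction produces in polynomial time a POMDP with $m+2$ states, two actions, two observations and horizon $n+1$. Its policies for steps $0,\dots,n-1$ are exactly the policy trees of (1). If $\pi$ follows the tree $\phi$ and acts optimally at step $n$, then $V^\pi=\Pr(\phi)$.*

### 4.2 POMDP ⇒ SSAT

We first turn the whole reward table into one distribution. Let $\mu$ be the smallest reward, lowered by $1$ if all rewards are equal, and put

$$Z=\sum_{t,s,a}\big(R_t(s,a)-\mu\big)>0,\qquad r_t(s,a)=\frac{R_t(s,a)-\mu}{Z}.\tag{3}$$

Then $r$ is a distribution on triples $(t,s,a)$, and $V^\pi=ZV_r^\pi+h\mu$. The point of (3) is that *the total normalized reward of a run is the probability that it passes through a triple drawn from $r$.*

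The encoding has four kinds of variables.

- **Actions.** The variables $A_0,\dots,A_n$ are existential, with domain $\mathcal A$.

- **Guess.** The variables $S_1,\dots,S_n$ and $O_1,\dots,O_n$ are uniform on $\mathcal S$ and $\mathcal O$ respectively. Together they take $K=(|\mathcal S||\mathcal O|)^n$ equally likely values.

- **Scenario.** This consists of $S_0\sim b_0$ and, for all $t<n$, $s$ and $a$, the variables $U_{t,s,a}\sim T_t(\cdot\mid s,a)$ and $W_{t,s,a}\sim\Omega_t(\cdot\mid s,a)$.

- **Checkpoint.** One variable $\rho$ takes the value $(t,s,a)$ with probability $r_t(s,a)$.

The prefix begins

$$\exists A_0\ \text{Я}O_1\ \exists A_1\cdots\text{Я}O_n\ \exists A_n,$$

and the other randomized variables follow in any order. The formula imposes, for all $s$ and $a$,

$$(S_t\equiv s\wedge A_t\equiv a)\to S_{t+1}=U_{t,s,a}\qquad(0\le t<n),\tag{4}$$

$$(S_{t+1}\equiv s\wedge A_t\equiv a)\to O_{t+1}=W_{t,s,a}\qquad(0\le t<n),\tag{5}$$

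$$\rho\equiv(t,s,a)\to(S_t\equiv s\wedge A_t\equiv a)\qquad(0\le t\le n).\tag{6}$$

To obtain a CNF, write each implication $G\to Y=Y'$ as the clauses $\neg G\vee Y\not\equiv v\vee Y'\equiv v$, one for each value $v$. Each instance of (6) gives two clauses.

**Theorem 2.** *From a flat POMDP with rational data and unary horizon $h=n+1$, the construction produces in polynomial time an SSAT problem with $3h+2n|\mathcal S||\mathcal A|$ finite-domain variables and*

$$n|\mathcal S||\mathcal A|\big(|\mathcal S|+|\mathcal O|\big)+2h|\mathcal S||\mathcal A|$$

*clauses of at most four literals. Its policy trees $\phi$ are exactly the policies $\pi$ of the POMDP, and*

$$\Pr(\phi)=\frac{V_r^\pi}{K}=\frac{V^\pi-h\mu}{ZK}.$$

*In particular, with the rewards normalized to $r/K$, the value of every policy equals its satisfying probability.*

### 4.3 Discussion

Theorem 1 has the same numbers of states, actions and observations as Theorem 1 of [7], and the same horizon. It also avoids a small defect. As printed, Eq. 5 of [7] gives weight $1$ to both observations when the randomized variable is absent from the clause. Our tables are normalized by construction.

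Theorem 2 meets the bounds of [7], namely $O(h|\mathcal A|(|\mathcal S|+|\mathcal O|))$ variables and $O(h|\mathcal A||\mathcal S|(|\mathcal S|+|\mathcal O|))$ clauses. Its scale factor is not a weakening. Theorem 2 of [7] is written as $V^\pi=\Pr(\phi)$, but it too holds only after rescaling [2]. For instance, one state, two actions with rewards $0$ and $1$, and horizon $2$ give a policy of value $2$.

To make the comparison exact, we restate the original encoding (Eqs. 14–20 of [7]) in our notation. Its rewards $r(s,a)$ are nonnegative and sum to $1$ over the pairs $(s,a)$. The actions, guess and scenario are as above, with $S_0\sim b_0$ as in Eq. 9 of [7]. In place of the checkpoint there are fair bits $P_0,\dots,P_n$, with $P_t$ quantified just after $A_t$, and variables $\rho_0,\dots,\rho_n\sim r$, quantified last. The constraints are:

(i) $P_n=0$, and $P_t=0$ implies $P_{t+1}=0$ for $t<n$.

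(ii) For $t<n$, if $P_t=1$ then (4) and (5) hold at step $t$. If $P_t=0$ then $S_{t+1}$ and $O_{t+1}$ take fixed default values.

(iii) If $P_t=0$, and either $t=0$ or $P_{t-1}=1$, then $\rho_t=(S_t,A_t)$.

**Theorem 3.** *For a policy tree $\phi$ of the encoding (i)–(iii), let $\pi$ be the policy that $\phi$ follows when all earlier bits equal $1$. Every policy arises in this way, and $\Pr(\phi)=V_r^\pi/(2^hK)$.*

| | Encoding of [7] | Section 4.2 |
|---|---|---|
| Families of constraints | 7 | 3 |
| Stopping and reward variables | $2h$ | $1$ |
| Map from policy trees to policies | surjection | bijection |
| Factor taking $\Pr(\phi)$ to the value | $2^hK$ | $hK$ |

Table 2: The two encodings. The last row refers to stationary, nonconstant rewards normalized as in [7].

## 5 CONCLUSION

Each direction of the equivalence rests on one observation. From SSAT to POMDPs, the mass left in a clause state is proportional to the probability of the branch if the clause is false, and is zero otherwise. From POMDPs to SSAT, each scenario admits exactly one guess, and the normalized reward of its run is the chance of meeting a random checkpoint. Neither argument needs belief updates or the Bellman recursion. We have not tested whether the simpler encoding is easier for SSAT solvers.

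## A PROOFS OF THE THEOREMS

The sizes and running times can be read off the constructions. It remains to prove the claims about policies and values.

**Proof of Theorem 1.** A tree chooses $x_t$ from $y_1,\dots,y_t$, and a policy chooses $a_t$ from $o_1,\dots,o_t$, so the two coincide for $t<n$. Fix such a tree $\phi$. Each sequence $o\in\{0,1\}^n$ then determines an assignment of all the variables. Let $p(o)=\prod_tp_t(o_t)$, and let $N(o)$ count the clauses among $c_1,\dots,c_m$ that this assignment makes false.

A run ends in $c_i$ only if it has been there from the start. By (2), for $0\le i\le m$,

$$\Pr(s_n=c_i,\ o)=\frac1{m+1}\prod_{t<n}g_t(c_i,a_t,o_{t+1})=\begin{cases}p(o)/(m+1)&\text{if $c_i$ is false,}\\0&\text{otherwise.}\end{cases}$$

Since $c_0$ is always false,

$$V^\pi=\sum_o p(o)\,\pi_n(o)\,\big(1-N(o)\big).$$

The last factor is $1$ when the formula is true and at most $0$ otherwise. Maximizing over each $\pi_n(o)\in\{0,1\}$ therefore gives $\sum_{o:\,N(o)=0}p(o)=\Pr(\phi)$. ∎

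**Proof of Theorem 2.** The randomized variables preceding $A_t$ are exactly $O_1,\dots,O_t$, so policy trees and policies coincide. Fix a policy $\pi$. The scenario then determines a run:

$$s_0=S_0,\qquad a_t=\pi_t(o_1,\dots,o_t),\qquad s_{t+1}=U_{t,s_t,a_t},\qquad o_{t+1}=W_{t,s_{t+1},a_t}.\tag{7}$$

Each lookup reads a fresh independent variable whose index depends only on earlier lookups. Given the past, it therefore has distribution $T_t(\cdot\mid s_t,a_t)$ or $\Omega_t(\cdot\mid s_{t+1},a_t)$ respectively. So (7) is distributed as a run of the POMDP under $\pi$.

Now condition on the scenario. If the guess agrees with (7) through time $t$, then $A_t=a_t$, and (4) and (5) at step $t$ say precisely that it agrees at time $t+1$. Hence exactly one of the $K$ guesses satisfies (4) and (5), namely the run itself. For that guess, (6) holds if and only if $\rho$ is one of the $h$ distinct triples $(t,s_t,a_t)$. The guess, checkpoint and scenario are independent, so averaging over scenarios gives

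$$\Pr(\phi)=\mathbb E\left[\frac1K\sum_{t=0}^nr_t(s_t,a_t)\right]=\frac{V_r^\pi}{K}.\qquad∎$$

**Proof of Theorem 3.** Every policy arises from a tree that ignores the bits. Fix $\phi$ and its policy $\pi$, and define the run (7) as before.

Constraint (i) holds exactly when, for some $\tau\in\{0,\dots,n\}$, the bits before $P_\tau$ are $1$ and the rest are $0$. Each such pattern has probability $2^{-h}$. Condition on the pattern and on the scenario. The tree follows $\pi$ through step $\tau$, so exactly one guess satisfies (ii): the run (7) through time $\tau$, followed by the default values. For that guess, (iii) says that $\rho_\tau=(s_\tau,a_\tau)$, which has probability $r(s_\tau,a_\tau)$. Hence

$$\Pr(\phi)=\sum_{\tau=0}^n\frac{\mathbb E\,r(s_\tau,a_\tau)}{2^hK}=\frac{V_r^\pi}{2^hK}.\qquad∎$$
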